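# On 3-receiver broadcast channels with 2-degraded message sets and a fixed third receiver

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a discrete memoryless broadcast channel in which receivers $Y_1,Y_2$ decode two messages $(M_0,M_1)$ and receiver $Y_3$ decodes only $M_0$. When $Y_3$ is deterministic, the standard inner and outer bounds are tight whatever $Y_1$ and $Y_2$ may be. We find all finite channels to $Y_3$ with this property, and the answer is the same for the two bounds. Up to merging equivalent outputs, the channel must be deterministic apart from at most one isolated pair of inputs, on which it is a Z-channel. In particular, we obtain the capacity region whenever $Y_3$ is a Z-channel. The binary erasure channel does not qualify: against the binary skew-symmetric channel, for a range of erasure probabilities, a product code beats superposition coding.

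## I. Introduction

Körner and Marton [1] found the capacity region of the two-receiver broadcast channel with degraded message sets. Their superposition scheme extends to more receivers and remains optimal under various orderings of the receivers [2], [3], [4]. Nair and Wang [5] examined the case where $Y_1,Y_2$ decode $(M_0,M_1)$ and $Y_3$ decodes $M_0$, and showed that the two bounds below can differ. Nair and Yazdanpanah [6] later showed that the inner bound can be weak: for a product of erasure channels, its two-letter extension is strictly larger.

Throughout, alphabets are finite, logarithms are natural, $j\in\{1,2\}$, and auxiliary variables are independent of the outputs given $X$.

**Bound 1 (inner).** A pair $(R_0,R_1)$ is achievable if, for some $(U,X)$ and both $j$,
$$R_0\le I(U;Y_3),\qquad R_1\le I(X;Y_j|U),\qquad R_0+R_1\le I(X;Y_j).$$

**Bound 2 (outer).** Every achievable pair satisfies, for some $(U_1,U_2,X)$ and both $j$,
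$$R_0\le I(U_j;Y_3),\qquad R_0+R_1\le \min\{I(U_j;Y_3)+I(X;Y_j|U_j),\ I(X;Y_j)\}.$$

Both regions are closed, by the usual cardinality bounds. The following sufficient conditions for Bound 1 to be the capacity region are listed in [5]:

- $Y_1$ and $Y_2$ are both less noisy than $Y_3$;
- one of $Y_1,Y_2$ is less capable than another of the three receivers;
- $Y_3$ is a function of $X$.

The last condition stands apart because it concerns a single receiver. We ask which other channels $W:X\to Y_3$ settle the problem on their own.

Write $W_x=W(\cdot|x)$ and let $S_x$ be its support. Call a pair of inputs $\{x,x'\}$ *noisy* if $W_x\ne W_{x'}$ and $S_x\cap S_{x'}\neq\emptyset$. Call it a *Z-pair* if, in one of the two orders, $W_x=(1-c)W_{x'}$ on $S_{x'}$ for some $0<c<1$. Outputs with proportional columns can be merged without affecting the problem. After merging, a channel with no noisy pair is deterministic, and a Z-pair is a Z-channel.

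**Theorem 1.** *For a finite channel $W:X\to Y_3$, the following are equivalent.*

*(a) $W$ has no noisy pair, or it has exactly one and that one is a Z-pair.*

*(b) Bounds 1 and 2 coincide for all channels $X\to(Y_1,Y_2)$.*

*(c) Bound 1 is the capacity region for all channels $X\to(Y_1,Y_2)$.*

*(d) Bound 2 is the capacity region for all channels $X\to(Y_1,Y_2)$.*

*Under (a), the bounds coincide for any number of receivers that decode both messages.*

Thus the only binary-input channels that qualify, besides noiseless and useless ones, are the Z-channels. Even the direct sum of two Z-channels fails, as does a Z-channel with a duplicated input.

There are two main ingredients. The first is a concave function attached to a binary-input channel. It shows that for a Z-pair one auxiliary variable serves all other receivers at once. The second is a family of multi-letter inputs that defeats every other $W$. As in [6], these inputs correlate different channel uses, but here $W$ is given and only $Y_1,Y_2$ may be designed.

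Clearly (b) implies (c) and (d). Section II proves that (a) implies (b). Sections III and IV prove that (c) and (d) both fail when (a) fails.

*Notation.* We write $\bar t=1-t$, and $h$ is the binary entropy. A channel $V$ and its output share a name. The mutual information across $V$ under the input law $Q$ is $I_V(Q)$; if $Q$ is a law on words of length $n$, this refers to $n$ uses. We abbreviate $I_{Y_i}$ to $I_i$, and likewise for other subscripts. Put
$$g_V(U)=I(U;Y_3)-I(U;V).$$
The sum-rate constraint of Bound 2 then reads $R_0+R_1\le I(X;Y_j)+\min\{0,g_j(U_j)\}$. Finally, $\bar\tau V\oplus\tau V'$ is the channel that uses $V'$ with probability $\tau$, uses $V$ otherwise, and tells the receiver which.

## II. Evaluation of the bounds under condition (a)

### A. A concave function of a binary-input channel

Identify a law on $\{0,1\}$ with $t=\mathrm P(X=1)$. For a channel with rows $V_0,V_1$, let $V_t=\bar tV_0+tV_1$ and
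$$m_V(t)=\sum_{y:\,V_0(y)V_1(y)>0}\frac{V_0(y)V_1(y)}{V_t(y)}.$$
We have $I_V''=-\sum_y(V_1-V_0)^2/V_t$ and $t\bar t(V_1-V_0)^2=(V_t-V_0)(V_1-V_t)$. Hence
$$t\bar t\,I_V''(t)=m_V(t)-1. \tag{1}$$
In particular $m_V\le1$.

**Lemma 1.** *If $m_V\not\equiv0$, then $(1/m_V)''\le0$ on $[0,1]$. The inequality is strict throughout if $V_1(y)/V_0(y)$ takes at least two values in $(0,\infty)$.*

*Proof.* Let $\nu=V_0V_1/V_t$ and $L=(V_1-V_0)/V_t$. Then $m_V=\sum\nu$, $m_V'=-\sum\nu L$ and $m_V''=2\sum\nu L^2$, so
$$(1/m_V)''=-2m_V^{-3}\Big[\sum\nu\sum\nu L^2-\big(\sum\nu L\big)^2\Big].$$
Apply Cauchy–Schwarz, noting that $L$ is strictly increasing in $V_1/V_0$. ∎

The channel that erases inputs $0,1$ with probabilities $e_0,e_1>0$ has $1/m=t/e_0+\bar t/e_1$. So every affine function that is at least 1 on $[0,1]$ comes from an erasure channel. The Z-channel with parameter $c$ is the case $e_0=1$, $e_1=\bar c$. Its function is affine and equals 1 at $t=1$.

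### B. Determining the auxiliary variable

Let $W$ be this Z-channel and let $\mathrm P(X=1)=s\in(0,1)$. For $t\in[s,1]$, let $U_t$ be the auxiliary variable with $\mathrm P(X=1|U_t)\in\{0,t\}$. As $t$ goes from $s$ to 1, $I(U_t;Y_3)$ goes continuously from 0 to $I_3(s)$. This choice is known to be optimal for two degraded Z-channels [7]. Here the second channel is arbitrary.

**Lemma 2.** *For every binary-input channel $V$ and every $U$ with $I(U;Y_3)\ge I(U_t;Y_3)$,*
$$g_V(U_t)\ge\min\{0,g_V(U)\}.$$

*Proof.* If $t=1$, then $U$ determines $X$ and $g_V(U)=g_V(U_t)$. Assume $t<1$.

For $\lambda\ge1$ let $\phi_\lambda=I_V-\lambda I_3$. Let $V'$ be $V$ with its output erased with probability $1-1/\lambda$, so that $I_{V'}=I_V/\lambda$. By (1), $\phi_\lambda''$ has the sign of $m_{V'}-m_W$. By Lemma 1, $1/m_{V'}-1/m_W$ is concave, and it is nonnegative at 1. Hence for some $u_0\in[0,1]$ we have $\phi_\lambda''>0$ on $(0,u_0)$ and $\phi_\lambda''\le0$ on $(u_0,1)$. (If $m_{V'}\equiv0$, take $u_0=0$.)

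The function
$$k_\lambda(u)=u\phi_\lambda'(u)-\phi_\lambda(u)=u^2\big(\phi_\lambda(u)/u\big)'$$
has $k_\lambda(0+)=0$ and $k_\lambda'=u\phi_\lambda''$. It therefore increases strictly up to $u_0$ and is nonincreasing afterwards. With $T=\mathrm P(X=1|U)$,
$$g_V(U)=\mathrm E\,\phi_1(T)-\phi_1(s),\qquad g_V(U_t)=\tfrac st\phi_1(t)-\phi_1(s).$$

If $k_1(t)\ge0$, then $k_1\ge0$ on $(0,t]$, and so $g_V(U_t)\ge0$.

If $k_1(t)<0$, note that $k_\lambda(t)=k_1(t)-(\lambda-1)\ln(1-ct)$ vanishes for some $\lambda>1$. For this $\lambda$, the ratio $\phi_\lambda(u)/u$ is largest at $u=t$. Thus $\mathrm E\,\phi_\lambda(T)\le\frac st\phi_\lambda(t)$. By hypothesis, $\mathrm E\,I_3(T)\le\frac stI_3(t)$. Adding $\lambda-1$ times the second inequality to the first gives $g_V(U)\le g_V(U_t)$. ∎

### C. Comparison with the outer bound

Assume (a), and let $(R_0,R_1)$ satisfy Bound 2 with $(U_1,U_2,X)$. It suffices to find $U^*$, with the same law of $X$, such that
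$$I(U^*;Y_3)=R_0,\qquad g_j(U^*)\ge\min\{0,g_j(U_j)\}. \tag{2}$$
Then $I(X;Y_j|U^*)=I(X;Y_j)+g_j(U^*)-R_0\ge R_1$, so the pair lies in Bound 1.

Under (a), the inputs fall into classes with disjoint output supports. One class $\zeta$ is the Z-pair, if there is one. Every other class consists of identical rows. The class $K$ of $X$ is a function of $Y_3$.

If $R_0\le H(K)$, let $U^*$ be an erased version of $K$ with $I(U^*;Y_3)=R_0$. Then $I(U^*;X)=R_0$ as well, so $g_j(U^*)\ge0$.

Otherwise put $\pi=\mathrm P(K=\zeta)$. Since
$$H(K)<R_0\le H(K)+\pi I(U_j;Y_3|K=\zeta),$$
we can choose $U_t$ on the class $\zeta$ with $H(K)+\pi I(U_t;Y_3|K=\zeta)=R_0$. Let $U^*=(K,U_t)$, with $U_t$ constant on the other classes. We have $g_j(K)\ge0$ and
$$g_j(U_j)\le g_j(U_j,K)\le g_j(K)+\pi g_j(U_j|K=\zeta),$$
$$g_j(U^*)=g_j(K)+\pi g_j(U_t|K=\zeta).$$
Lemma 2 now gives (2).

The variable $U^*$ does not depend on $Y_j$, so the argument covers any number of such receivers. This proves that (a) implies (b), and it gives the following region.

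**Corollary 1.** *Let $Y_3$ be the Z-channel with parameter $c$, and let both messages be required at the outputs of arbitrary binary-input channels $V^{(1)},\dots,V^{(k)}$. The capacity region is the union, over $0<s\le t\le1$, of the pairs with*
$$R_0\le h(cs)-\tfrac st h(ct),\qquad R_1\le\tfrac st\min_iI_{V^{(i)}}(t),\qquad R_0+R_1\le\min_iI_{V^{(i)}}(s).$$

## III. A test for the failure of both bounds

The usual converse proves slightly more than Bound 2.

**Bound 3 (outer).** Every achievable pair satisfies, for some $(U,U_1,U_2,X)$ and both $j$,
$$R_0\le I(U;Y_3),\qquad R_0+R_1\le I(X;Y_j)+\min\{0,g_j(U,U_j)\}.$$

To see this, take $U=(i,M_0,Y_3^{i-1})$ and $U_j=Y_{j,i+1}^n$ with $i$ uniform. The chain rule gives $I(M_0;Y_3^n)\le nI(U;Y_3)$. The Csiszár sum identity gives
$$I(M_0;Y_3^n)+I(X^n;Y_j^n|M_0)\le n\big[I(U,U_j;Y_3)+I(X;Y_j|U,U_j)\big].$$
Fano's inequality and the support lemma complete the proof.

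Now let $P$ be a law with support $\mathcal A\subseteq\mathcal X$, and let $Y_1,Y_2$ be channels defined on $\mathcal A$. For $X\sim P$, put
$$J_\tau=\bar\tau Y_1\oplus\tau Y_2,\qquad r(V)=\max\{I(U;Y_3):g_V(U)\ge0\}.$$
We call $(P,Y_1,Y_2)$ a *witness* if the following hold for some $\alpha\in(0,1)$ and some $R$.

- **(W1)** $I_1(P)=I_2(P)=:C>I_3(P)$, and $P$ is the unique maximizer of $I_{J_\alpha}$.
- **(W2)** $(R,C-R)$ is achievable, and $R>r(J_\alpha)$.
- **(W3)** Either $r(Y_1)=r(Y_2)$, or every $\tau$ with $r(J_\tau)\ge R$ admits a $U$ with $g_{J_\tau}(U)>0$.

**Lemma 3.** *If a witness exists, then (c) and (d) both fail.*

*Proof.* Let each input outside $\mathcal A$ act on $Y_1,Y_2$ as a random input with law $P$. If $Q$ has mass $\eta$ outside $\mathcal A$ and induces the law $Q'$ on $\mathcal A$, then $I_{J_\alpha}(Q)=I_{J_\alpha}(Q')-\eta C$. So $P$ remains the unique maximizer. Hence, for receivers $(J_{\tau_1},J_{\tau_2})$ with $\tau_1\le\alpha\le\tau_2$, a pair with sum $C$ can satisfy any of Bounds 1–3 only with $X\sim P$.

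If $(R,C-R)$ were in Bound 1, some $U$ would have $I(U;Y_j)\le R\le I(U;Y_3)$ for both $j$. Then $r(J_\alpha)\ge R$, contrary to (W2). So (c) fails.

For (d), say $\rho:=r(Y_1)\le r(Y_2)$. Bound 2 and (W2) give $\rho\ge R$. We first find $\tau>\alpha$ with $r(J_\tau)=\rho$. If $r(Y_2)=\rho$, take $\tau=1$. Otherwise take the least $\tau\ge\alpha$ with $r(J_\tau)\ge\rho$. It exists by compactness and exceeds $\alpha$ by (W2). If $r(J_\tau)>\rho$, then time-sharing a maximizer with the variable in (W3) gives a $U$ with $I(U;Y_3)>\rho$ and $g_{J_\tau}(U)>0$. This $U$ also works for a slightly smaller $\tau$, a contradiction.

For the receivers $(Y_1,J_\tau)$, the pair $(\rho,C-\rho)$ lies in Bound 2. Suppose it is achievable. Bound 3 then gives
$$I(U;Y_3)\ge\rho,\qquad g_1(U,U_1)\ge0,\qquad g_{J_\tau}(U,U_2)\ge0.$$
By the definition of $r$, we have $I(U,U_j;Y_3)\le\rho$, so $I(U_j;Y_3|U)=0$. Dropping $U_j$ therefore cannot decrease $g$, and so $g_1(U)\ge0$ and $g_{J_\tau}(U)\ge0$. A convex combination gives $g_{J_\alpha}(U)\ge0$. Hence $r(J_\alpha)\ge\rho\ge R$, contrary to (W2). So (d) fails. ∎

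To verify (W2), we apply Bound 1 to blocks of length $n$. Given a law $Q$ on $\mathcal A^n$ and a small $\eta>0$, write $P^n=\eta Q+\bar\eta Q'$. Let $D_V(Q)$ be the divergence of the output law under $Q$ from that under $P^n$. If $U$ names the component of the mixture, then
$$I(U;V^n)=\eta D_V(Q)+O(\eta^2). \tag{3}$$
If $U$ also reveals $X^n$ on the second component, then
$$I(X^n;V^n|U)=\eta I_V(Q). \tag{4}$$
Given (W1), take $R=I(U;Y_3^n)/n$ with $U$ as in (3). This shows that (W2) holds whenever
$$r(J_\alpha)=0\quad\text{and}\quad \max_jD_j(Q)<D_3(Q)\ \text{ for some }Q. \tag{5}$$

## IV. Construction of witnesses

Suppose that (a) fails. We treat three cases, in Subsections A, B and D.

### A. A pair with two likelihood ratios

Suppose that two rows $W_0,W_1$ are not proportional on their common support, and take $\mathcal A=\{0,1\}$. Let $\mathcal I\subset(0,1)$ be a closed interval with the maximizer of $I_3$ in its interior. For $s\in\mathcal I$, let $\ell$ be the tangent to $1/m_W$ at $s$. By Lemma 1,
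$$\ell(t)\ge1/m_W(t)+\kappa(t-s)^2$$
for some $\kappa>0$ independent of $s$. So for small $\gamma\ge0$ there are erasure channels $E_1,E_2$ with $1/m=\ell(t)\pm\gamma(t-s)$. If $\gamma^2<\kappa$ and $t\ne s$, then
$$\tfrac12(m_{E_1}+m_{E_2})=\frac1{\ell-\gamma^2(t-s)^2/\ell}<m_W.$$
By (1), $\psi=I_{E_1}+I_{E_2}-2I_3$ is strictly concave. It vanishes at 0 and 1, so $d_j=I_{E_j}(s)-I_3(s)$ is positive when $\gamma=0$. Fix a small $\gamma>0$ such that $d_1,d_2>0$ for all $s\in\mathcal I$.

For small $\beta>0$, let $Y_j=(1-\beta/d_j)W\oplus(\beta/d_j)E_j$ and $\alpha=d_2/(d_1+d_2)$. Then
$$I_j(s)=I_3(s)+\beta,\qquad I_{J_\alpha}=I_3+\frac{\beta}{d_1+d_2}\psi.$$
The unique maximizer of $I_{J_\alpha}$ depends continuously on $s$, and for small $\beta$ it always lies in $\mathcal I$. Choose $s$ to be a fixed point of this map, and let $P=(\bar s,s)$. This gives (W1). Strict concavity of $\psi$ gives $r(J_\alpha)=0$.

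For a channel $V$, the variable $L=(V_1-V_0)/V_s$ has moments $0$, $-I_V''(s)$ and $I_V'''(s)$ under $V_s$. The difference $m_{Y_j}-m_W$ has a simple zero at $s$. By (1), the three receivers therefore share the second moment $\sigma^2$, and their third moments satisfy $\mu_1,\mu_2\ne\mu_3$.

Let $f=(-1,1)$ and $\xi=(-2\mu_3)^{1/3}$, and take the three-letter law
$$Q=(P\otimes P+\epsilon f\otimes f)\otimes(P+\xi\epsilon f).$$
Its output likelihood ratio is $(1+\epsilon LL')(1+\xi\epsilon L'')$, where $L,L',L''$ are independent copies. Thus
$$D_i(Q)=\frac{\epsilon^2}2(\sigma^4+\xi^2\sigma^2)-\frac{\epsilon^3}6(\mu_i^2-2\mu_3\mu_i)+O(\epsilon^4),$$
and so
$$D_3(Q)-D_j(Q)=\frac{\epsilon^3}6(\mu_j-\mu_3)^2+O(\epsilon^4).$$
This proves (5) for small $\epsilon>0$.

For $\tau\ne\alpha$, the difference $m_{J_\tau}-m_W$ also has a simple zero at $s$. The same expansion gives $D_{J_\tau}(P+\epsilon f)<D_3(P+\epsilon f)$ for small $\epsilon$ of the appropriate sign. Now (3) gives (W3).

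### B. A noisy pair with a duplicated input

Suppose that $\{u,v\}$ is noisy and that $W_{u'}=W_u$ for some $u'\ne u$. On the inputs $(u,u',v)$, let $Y_1,Y_2$ be binary with
$$\mathrm P(Y_1=1|\cdot)=(0,2\delta,1),\qquad \mathrm P(Y_2=1|\cdot)=(2\delta,0,1),$$
and let $\alpha=\frac12$. The two output laws determine the input law, so $I_1+I_2$ is strictly concave. Its maximizer $P$ is symmetric in $u,u'$, and $P(v)\to\frac12$ as $\delta\to0$. Symmetry gives $I_1(P)=I_2(P)$ and (W3).

Let $T=\mathbf 1\{X=v\}$, and let $\theta<1$ be the total variation distance between $W_u$ and $W_v$. Then $Y_3$ can be simulated from a copy of $T$ erased with probability $\bar\theta$, so
$$I(U;Y_3)\le\theta I(U;T).$$

Forgetting which channel $J_{1/2}$ used leaves a bit that depends on $X$ only through $T$. If $T=1$ with probability $t$, this bit is 1 with probability $\delta+\bar\delta t$. The binary divergence is $d(t\|p)=(t-p)^2F(t,p)$, where $F$ is continuous and positive on $[0,1]\times[\frac14,\frac34]$. Hence, for any $\theta'\in(\theta,1)$ and all small $\delta$, every $U$ satisfies
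$$I(U;J_{1/2})\ge\theta'I(U;T).$$
This gives $r(J_{1/2})=0$. Taking $U=X$ completes (W1).

The vectors $f_1=(1-2\delta,-1,2\delta)$ and $f_2=(-1,1-2\delta,2\delta)$ each have entries summing to zero. The channel to $Y_j$ maps $f_j$ to zero, while $W$ maps both vectors to $2\delta(W_v-W_u)\ne0$. So for small $\epsilon>0$, the law $Q=P\otimes P+\epsilon f_1\otimes f_2$ has $D_1(Q)=D_2(Q)=0<D_3(Q)$. This proves (5).

### C. A product code

The last case uses long blocks. Fix two ordered pairs of distinct inputs, $(x,o)$ and $(x',o')$. Let $a(V)$ be the probability that $x$ produces an output of $V$ that is impossible under $o$. Define $b(V)$ in the same way from $(x',o')$.

The next construction combines a product code [8], the padding used in ramp secret sharing [9], and pulse-position modulation of Reed–Solomon symbols [10].

**Lemma 4.** *Let $0\le a_0<a_1\le1$ and $0\le b_0<b_1\le1$. There are laws $Q_N$ on words over $\{x,o,x',o'\}$ and numbers $\kappa_N>0$ such that*
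$$I_V(Q_N)/\kappa_N\to a_1b_1-a_0b_0-\big(a_1-a(V)\big)\big(b_1-b(V)\big)$$
*for every finite channel $V$ with $a(V)\in[a_0,a_1]$ and $b(V)\in[b_0,b_1]$.*

*Proof.* Let $k_i=\lfloor a_iN\rfloor$, $l_i=\lfloor b_iN\rfloor$, $k=k_1-k_0$ and $l=l_1-l_0$. Let $q\ge N$ be prime, and let $\mathbf M$ be a uniform $k\times l$ matrix over $\mathbb F_q$.

Put $k_0$ fresh uniform rows above $\mathbf M$, and multiply on the left by an $N\times k_1$ Vandermonde matrix with distinct nodes. This gives $N$ *row symbols* in $\mathbb F_q^l$. In the same way, put $l_0$ fresh columns before $\mathbf M$ and form $N$ *column symbols* in $\mathbb F_q^k$.

Take any $m\in[k_0,k_1]$ row symbols. Their coefficient matrix has rank $m$, and its first $k_0$ columns have rank $k_0$. By row reduction, these symbols are equivalent to $k_0$ uniform rows independent of $\mathbf M$, together with $H\mathbf M$ for some $H$ of rank $m-k_0$. Likewise, any $m'\in[l_0,l_1]$ column symbols give $l_0$ independent columns and $\mathbf MH'$, with $H'$ of rank $m'-l_0$. In suitable bases, $H\mathbf M$ and $\mathbf MH'$ are the first rows and the first columns of $\mathbf M$. The joint entropy of these $m+m'$ symbols is therefore
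$$\big[k_1l_1-k_0l_0-(k_1-m)(l_1-m')\big]\ln q. \tag{6}$$

Send each row symbol as a word of length $q^l$, with $x$ in the position named by the symbol and $o$ elsewhere. Send the column symbols similarly, using $x'$ and $o'$. This defines $Q_N$.

A row symbol is revealed when its pulse produces an output that is impossible under $o$. This happens with probability $a(V)$, independently across symbols and independently of their values. When it does not happen, the divergence of the output word from the response to the all-$o$ word is a finite constant depending only on $V$. That constant bounds the information the word carries. The same holds for column symbols.

So $I_V(Q_N)$ is the expected entropy of the revealed symbols, plus $O(N)$. The numbers revealed differ from $a(V)N$ and $b(V)N$ by $O(\sqrt N)$ in expectation, and one symbol has entropy at most $N\ln q$. The lemma follows from (6) with $\kappa_N=N^2\ln q$. ∎

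As a first application, take the binary skew-symmetric channel of [5]. It consists of two oppositely oriented Z-channels with $c=\frac12$. Put $c_0=h(\frac14)/\ln2-\frac12\approx0.3113$.

**Corollary 2.** *Let $(Y_1,Y_2)$ be this channel. Let $Y_3$ be a binary erasure channel with erasure probability $e$, where $1-c_0<e<1/(4c_0)$; this includes $0.69\le e\le0.80$. Then Bound 1 is the time-division region $R_0/\bar e+R_1/c_0\le\ln2$, and the capacity region is strictly larger.*

*Proof.* The channel $J_{1/2}$ has binary input, symmetric output and capacity $c_0\ln2$. The erasure channel of the same capacity is more capable than any such channel [11]. So Bound 1 implies $R_1\le c_0H(X|U)$ and $R_0\le\bar eI(U;X)$, which gives the stated inequality. Time division attains it because $\bar e<c_0$.

Apply Lemma 4 to the pairs $(1,0)$ and $(0,1)$, with $a_0=b_0=0$ and $a_1=b_1=\frac12$. For both $j$,
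$$I_j(Q_N)/I_3(Q_N)\to1/(4e\bar e)>c_0/\bar e.$$
Take $N$ large, $P$ uniform and $\eta$ small, so that the sum-rate constraint is slack. By (4), the pair
$$R_0=\bar e\ln2-\tfrac\eta nI_3(Q_N),\qquad R_1=\tfrac\eta n\min_jI_j(Q_N)$$
is achievable. It lies outside Bound 1. ∎

**Remark 1.** This example has every symmetry used by the symmetrized-codebook converse of [5, Section III and Remark 3], so that argument cannot be valid as written. Its relabeling matches $(U_1,X)$ with $(U_2,1-X)$. This yields $I(X;Y_1|U_1)=I(X;Y_2|U_2)$, whereas the argument needs $I(X;Y_2|U_1)=I(X;Y_2|U_2)$. We do not use that converse.

### D. The remaining channels

Suppose that (a) fails and neither A nor B applies. Then any two rows are proportional on their common support, and no member of a noisy pair has a duplicate.

If some noisy pair has supports that are not nested, it forms an *erasure* channel. Otherwise all noisy pairs are Z-pairs, and there are at least two of them. Suppose two of them share an input. Then either the three supports form a *chain*, or two of them are disjoint and lie inside the third, forming a *fork*. If no two noisy pairs share an input, then any two of them form a direct *sum*.

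After merging outputs, $W$ therefore restricts to one of the following, with $0<a,b<1$:
$$\underset{\text{erasure}}{\begin{pmatrix}a&\bar a&0\\0&\bar b&b\end{pmatrix}}\quad
\underset{\text{chain}}{\begin{pmatrix}1&0&0\\\bar a&a&0\\\bar b&w&b-w\end{pmatrix}}\quad
\underset{\text{fork}}{\begin{pmatrix}1&0&0\\0&1&0\\\bar a&\bar b&a+b-1\end{pmatrix}}\quad
\underset{\text{sum}}{\begin{pmatrix}1&0&0&0\\\bar a&a&0&0\\0&0&1&0\\0&0&\bar b&b\end{pmatrix}}.$$
In the chain $w=a\bar b/\bar a<b$, and in the fork $a+b\ge1$. Label the rows
$$(x{=}o',\,o{=}x'),\qquad(o{=}o',\,x,\,x'),\qquad(o,\,o',\,x{=}x'),\qquad(o,\,x,\,o',\,x')$$
respectively, and let $\mathcal A$ be this set of inputs. In each case $a(W)=a$ and $b(W)=b$.

**Claim 1.** *There are constants $u,v,c_1>0$ such that, for all small $\delta>0$ and $\epsilon=c_1\delta^2$, some channels $Y_1',Y_2'$ on $\mathcal A$ satisfy the following, where $I_j'=I_{Y_j'}$.*

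*(i) $I_1'+I_2'$ has a unique maximizer $P$. Its support is $\mathcal A$, and $I_j'(P)>I_3(P)$ for both $j$.*

*(ii) $I_1'+I_2'\le2(1+\epsilon)I_3$ for every law on $\mathcal A$.*

*(iii) $(a(Y_j'),b(Y_j'))=(a,b)\pm\delta(u,-v)+O(\delta^2)$, with the upper sign for $j=1$.*

The claim is proved in the Appendix. By (ii), single letters give the pair an average advantage of order at most $\delta^2$ over $Y_3$. The product code gives both receivers an advantage of order $\delta$, as we now show.

Apply Lemma 4 to the rectangle whose opposite corners are the two points in (iii). The limit for both $Y_j'$ is $a_1b_1-a_0b_0=\Theta(\delta)$. The limit for $Y_3$ is smaller by $uv\delta^2+O(\delta^3)$. We may therefore fix $\delta$ and a law $Q$ on some $\mathcal A^n$ with
$$I_j'(Q)\ge(1+2\epsilon)^2I_3(Q)>0. \tag{7}$$

For small $\Delta>0$, put $C=I_3(P)+\Delta$ and $\theta_j=C/I_j'(P)$. By (i) and (ii), $(1+2\epsilon)^{-1}\le\theta_j\le1$. Let $Y_j$ be $Y_j'$ with its output erased with probability $1-\theta_j$, and choose $\alpha$ with $\bar\alpha\theta_1=\alpha\theta_2$.

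*Verifying (W1).* We have $I_j(P)=C$ and $I_{J_\alpha}=\bar\alpha\theta_1(I_1'+I_2')$, so (W1) follows from (i). Since $2\bar\alpha\theta_1=\bar\alpha\theta_1+\alpha\theta_2\le1$, we also have $I_{J_\alpha}\le(1+\epsilon)I_3$.

*Verifying (W2).* For every $\tau$,
$$g_{J_\tau}(U)=I(X;J_\tau|U)-I(X;Y_3|U)-\Delta. \tag{8}$$
It follows that $r(J_\alpha)\le I_3(P)-\Delta/\epsilon$.

Erasing earlier outputs can only increase the term that a surviving output contributes to the chain rule. Hence $I_j(Q)\ge\theta_jI_j'(Q)$, and (7) gives $I_j(Q)\ge(1+2\epsilon)I_3(Q)$. Use (4) with $\eta I_3(Q)=n\Delta/(2\epsilon)$, which is possible for small $\Delta$. This achieves $(R,C-R)$ with
$$R=I_3(P)-\Delta/(2\epsilon)>r(J_\alpha).$$

*Verifying (W3).* Let $\Omega$ be the set of $(\omega_1,\omega_2)\in[0,1]^2$ with
$$\sup\frac{\omega_1I_1'+\omega_2I_2'}{I_3}\ge1+2\epsilon,$$
the supremum being over laws on $\mathcal A$ with $I_3>0$. By (ii) the supremum is continuous in $\omega$, so $\Omega$ is compact. It does not depend on $\Delta$. The continuous function
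$$\max_U\Big\{\sum_j\omega_jI(X;Y_j'|U)-I(X;Y_3|U)\Big\}$$
is positive on $\Omega$, by (4) with $n=1$. Take $\Delta$ smaller than its minimum there.

If $r(J_\tau)\ge R$, then some $U$ has $g_{J_\tau}(U)\ge0$ and $I(X;Y_3|U)\le\Delta/(2\epsilon)$. By (8), $(\bar\tau\theta_1,\tau\theta_2)\in\Omega$. By (8) again and the choice of $\Delta$, some $U$ has $g_{J_\tau}(U)>0$.

A witness therefore exists whenever (a) fails. By Lemma 3, this completes the proof of Theorem 1. ∎

**Remark 2.** The receivers that defeat Bound 1 and those that defeat Bound 2 may be different. We do not determine the capacity regions of these examples.

## Appendix

### A. Proof of Claim 1

Let $G$ be the derivative of the matrix $W$ as $(a,b)$ moves in the direction $(u,-v)$, with $w$ held fixed. For the fork with $a+b=1$, which we call *degenerate*, take $u=v=1$. In the other cases $u,v$ are chosen below. In every case $G$ has zero row sums and vanishes wherever $W$ does.

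Let $F(\tau,Q)=I_{W+\tau G}(Q)$. Let $p$ be the joint law of the input $X$ and output $Y$ of this channel. Differentiating gives
$$F_\tau=\sum_{z,y}Q(z)G(y|z)\ln\frac{p(y|z)}{p(y)},\qquad F_{\tau\tau}=\mathrm E\,\mathrm{Var}\Big(\frac{G(Y|X)}{p(Y|X)}\,\Big|\,Y\Big). \tag{9}$$

*A uniform second-order bound.* Let $z^*$ be a most likely input under $Q$. For small $\tau$ the ratio $G(y|z)/p(y|z)$ is bounded, with $0/0=0$. Bounding the variance by the mean square deviation from the value at $z=z^*$ gives $F_{\tau\tau}=O(1-Q(z^*))$. Pinsker's inequality gives
$$I_3(Q)\ge\tfrac14Q(z)\|W_z-W_{z^*}\|_1^2\qquad\text{for each }z\ne z^*.$$
The rows are distinct, so $F_{\tau\tau}=O(I_3(Q))$. Hence, uniformly in $Q$,
$$F(\delta,Q)+F(-\delta,Q)\le\big(2+O(\delta^2)\big)I_3(Q). \tag{10}$$

*The nondegenerate cases.* Take $Y_1',Y_2'$ to be $W\pm\delta G$. Then (iii) is immediate and (ii) is (10). The rows of $W$ are linearly independent, so $I_3$ is strictly concave and has a unique maximizer $P^\circ$.

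We first show that $P^\circ$ uses every input. Recall that $\Lambda_z=D(W_z\|P^\circ W)$ is at most the capacity, with equality for inputs that are used. So an input with an output of its own is used. This settles the erasure channel. In the fork and the sum, if $o$ were unused, then
$$\Lambda_o=-\ln\big(\bar aP^\circ(x)\big)>-\ln P^\circ(x)\ge\Lambda_x,$$
which is impossible. The same applies to $o'$.

In the chain, each row is $\mu=W_{x'}$ conditioned on the support of that row. Let $\rho_1,\rho_2,\rho_3$ be the values of $P^\circ W/\mu$. Then
$$\Lambda_z=-\ln\mu(S_z)-\sum_yW_z(y)\ln\rho_y.$$
If $o$ were unused, then $\rho_1=\rho_2$ and $\Lambda_o>\Lambda_x$. So $x$ would be unused too, and the capacity would be zero. If $x$ were unused, then $\rho_2=\rho_3$ and
$$\Lambda_z=\ln\omega-\omega\bar b\ln(\rho_1/\rho_2)-\ln\rho_2,\qquad\omega=1/\mu(S_z).$$
This is strictly concave in $\omega$, so $\Lambda_x>\Lambda_o=\Lambda_{x'}$, which is again impossible.

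Next, $I_3(P^\circ)$ has positive partial derivatives in $a$ and $b$, with $P^\circ$ held fixed. By (9), moving mass in row $z$ from output $y$ to output $y'$ has derivative $P^\circ(z)\ln[p(z|y')/p(z|y)]$. Here $y$ is always shared with another input. The output $y'$ belongs to $z$ alone, except for the parameter $a$ of the chain. In that case rows $x,x'$ are proportional on $\{y,y'\}$ while $o$ produces only $y$, so again $p(x|y')>p(x|y)$.

We can therefore choose $u,v>0$ with $F_\tau(0,P^\circ)=0$. Also $F_{\tau\tau}(0,P^\circ)>0$ by (9), because at the output shared by $x$ and $o$, $G$ is negative in row $x$ and nonnegative in row $o$.

For small $\delta$, $I_1'+I_2'$ is strictly concave. Near $P^\circ$ it is smooth and even in $\delta$, and its Hessian on the simplex is negative definite. By the implicit function theorem, its maximizer is $P=P^\circ+O(\delta^2)$. Thus $F_\tau(0,P)=O(\delta^2)$ and
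$$I_j'(P)-I_3(P)=\tfrac12\delta^2F_{\tau\tau}(0,P^\circ)+O(\delta^3)>0.$$
This proves (i).

*The degenerate fork.* Let $Y_j'$ be $W\pm\delta G$, except that input $x$ produces a new output symbol with probability $\delta^2$. Then (iii) holds.

Let $Z_c(q)=h(cq)-qh(c)$ be the mutual information of the Z-channel. It is nonnegative and convex in $c$, and it vanishes at $c=0$. Put $q=Q(x)$ and $c=\min\{a,b\}$. The new symbol adds at most $Z_{\delta^2}(q)\le\delta^2Z_c(q)/c$ to the mutual information. Now $Q$ is a mixture of a law on $\{x,o\}$ and a law on $\{x,o'\}$, each giving $x$ mass $q$. Concavity therefore gives $Z_c(q)\le I_3(Q)$. Together with (10), this proves (ii).

The rows of $Y_j'$ are linearly independent, so the maximizer $P$ is unique. At $(\frac12,\frac12,0)$, each $I_j'$ equals $\ln2$ and has infinite slope towards $x$. Hence $I_1'(P)+I_2'(P)>2\ln2$, and $P$ uses all three inputs.

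Finally, $I_3(Q)\le\ln2-Q(x)h(a)$ for every $Q$. So $(\frac12,\frac12,0)$ is the unique maximizer of $I_3$, and $P$ tends to it as $\delta\to0$. The first formula in (9), applied along the segment from $Y_2'$ to $Y_1'$, gives $|I_1'(P)-I_2'(P)|=O(\delta P(x))$. For small $\delta$, therefore,
$$I_j'(P)>\ln2-O(\delta P(x))>\ln2-P(x)h(a)\ge I_3(P).$$
This proves (i) in the degenerate case, and with it the claim. ∎
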